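# Progressive Loyalty Programs in the Sharing Economy: A Short Proof of Multi-Threshold Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharing platform that is short of supply can pay owners a bonus that grows with the amount they share. Call such a program *progressive* if its marginal bonus is non-decreasing. Fang, Huang and Wierman showed that, for a monopolistic platform with $n$ types of owners, multi-threshold loyalty programs (MTLP) are optimal among progressive programs. We give a proof of a few lines: keep only the tangents to the bonus schedule at the points the owners choose. This classical device from nonlinear pricing removes the ordering of owners, the threshold equations and the case analysis of the original proof. Under the original regularity assumptions, and with ties resolved in the platform's favor, we also show that the best progressive revenue is attained, by an MTLP with exactly $n$ distinct interior thresholds.

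## 1 Introduction

Sharing platforms depend on resources that belong to other people. To draw out more of these resources they offer loyalty programs, often in the form of a ladder: each time an owner passes a milestone, the bonus per unit goes up. Ladders are easy to announce and to administer, so one would like to know whether a more elaborate schedule could earn more.

Fang, Huang and Wierman [1] answered this question for a monopolistic platform. Their main theorem [1, Theorem 3.6] says that no program with a non-decreasing marginal bonus earns more than the best ladder. Their proof first shows that participation is monotone in the owner's type. It then orders the sharing levels, solves an integral equation for each threshold, excludes upward and downward deviations by separate estimates, and sums the payments tier by tier.

*The purpose of this paper is to obtain the same theorem from a single inequality.* A schedule with a non-decreasing marginal bonus is convex, so it lies above its tangents. Replace it by the maximum of zero and its tangents at the $n$ chosen sharing levels. The result is a ladder. It pays the same at the chosen levels and no more anywhere else, so nobody gains by moving.

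**Contributions of this paper.** We establish three results.

*First*, we reprove the main theorem of [1] (Theorem 3.4). The whole proof is Appendix A.2. It uses no lemma and no assumption on the owners' utilities.

*Second*, we settle two points that the proof in [1] does not address. That proof matches a given program without showing that a best program exists. It may also return fewer than $n$ distinct tiers, whereas the definition in [1] asks for exactly $n$. Under the regularity assumptions of [1], with ties resolved in the platform's favor, we show that an MTLP meeting that definition attains the best progressive revenue (Theorem 3.5).

*Finally*, we give a short proof of the companion result for identical owners [1, Theorem 3.2 and Corollary 3.3], under the same tie-breaking rule (Theorem 3.2).

We do not treat the results of [1] on hyperbolic bonuses or competing platforms.

**Related literature.** The model and the theorem are due to [1], which contains the only earlier proof known to us. Our comparisons refer to its arXiv version. When the participating owners face distinct positive rates, our ladder is the one built there: the threshold equations of [1] locate the crossings of consecutive tangents. The simplification lies in how the ladder is described and verified.

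The idea of passing to tangents is not new. A concave tariff is the lower envelope of a menu of two-part tariffs, a standard fact in nonlinear pricing; see Faulhaber and Panzar [2] and Wilson [3]. Laffont and Tirole [4] implement a convex reward schedule by the menu of its tangents. Wong [5] characterizes the outcomes that restricted menus of tariffs can implement. We apply this idea to the model of [1]. Likewise, our argument for identical owners is the surplus extraction behind Oi's two-part tariff [6].

More recently, Chaudhury, Garg, Sharma and Song [7] reduced convex prices to piecewise linear ones by rounding slopes, for buyers with linear valuations and budgets. Kolay and Shaffer [8] showed that price–quantity bundles are more profitable than menus of two-part tariffs, and Section 4 exhibits the same effect here. None of our proofs relies on a result from these works.

## 2 Model and Preliminaries

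We work in the monopoly model of [1]. Proofs of the theorems are collected in the appendix.

### 2.1 Demand and supply

Renters pay a fixed price $q>0$ per unit and take all the supply offered. There are $n$ owners, each holding one unit of a resource. An owner $i$ who shares $s\in[0,1]$ receives a base price $p\in[0,q]$ per unit and uses the remainder personally. Before any bonus, the owner's utility is

$$g_i(s)=f_i(1-s)+ps,$$

where $f_i$ is the self-usage utility.

### 2.2 Platform price and revenue

A *subsidy program* is a non-decreasing bonus schedule $W:[0,1]\to[0,\infty)$. It is *progressive* if

$$W(s)=\int_0^s B(u)\,du$$

for a non-decreasing marginal bonus $B:[0,1]\to[0,\infty)$.

A *best response* of owner $i$ is a maximizer of $g_i+W$ on $[0,1]$. An *outcome* of $W$ is a profile $\mathbf s=(s_1,\dots,s_n)$ of best responses, and its revenue is

$$R(W,\mathbf s)=\sum_{i=1}^n\big[(q-p)s_i-W(s_i)\big].$$

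The platform maximizes $R$ over programs and their outcomes, so ties are resolved in its favor. This convention is implicit in [1], whose optimal programs leave owners indifferent between joining and staying out.

### 2.3 Heterogeneous suppliers

The regularity assumptions of [1] are the following.

**(A)** Each $f_i$ is concave, increasing and differentiable on $[0,1]$, with $f_i'(1)=0$ and $f_i'(0)>p$.

In particular, $f_i'(0)$ is finite. The owners in [1] are also ordered by marginal utility, $f_1'>\dots>f_n'$. We never use this ordering, and we use (A) in full only for Theorem 3.5.

## 3 Subsidies in a Monopolistic Market

We begin with identical owners, where one threshold is enough, and then turn to the main theorem.

### 3.1 Homogeneous markets

**Definition 3.1.** A **linear loyalty program (LLP)** with rate $B$ and threshold $t$ is the schedule $W(s)=B(s-t)^+$.

Suppose that all owners have the same continuous utility $f$, and write

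$$\Phi(r)=\max_{s\in[0,1]}\,[f(1-s)+rs].$$

**Theorem 3.2.** *For identical owners and $p<q$, the LLP with*

$$B^*=q-p,\qquad t^*=\frac{\Phi(q)-\Phi(p)}{q-p}$$

*maximizes revenue over all subsidy programs. It earns $B^*t^*$ per owner, and this amount is largest at $p=0$.*

If $f$ is concave, $f'(1-s^*)=q$ and $f'(1-s_0)=p$, then $s^*$ and $s_0$ attain $\Phi(q)$ and $\Phi(p)$. Substituting gives the formula of [1]:

$$t^*=s^*-\frac{f(1-s_0)-f(1-s^*)-p(s^*-s_0)}{q-p}.$$

### 3.2 Heterogeneous markets

**Definition 3.3.** A **multi-threshold loyalty program (MTLP)** has $k\le n$ thresholds $0\le t_1<\dots<t_k<t_{k+1}=1$ and rates $0<B_1<\dots<B_k$. Its marginal bonus is $0$ before $t_1$ and $B_j$ between $t_j$ and $t_{j+1}$. The case $k=0$ is the zero program. An MTLP is **strict** if $k=n$ and $t_1>0$.

Every MTLP is progressive. Definition 3.5 of [1] describes the strict form, while the proof there allows rates to coincide and omits the tiers of owners who do not participate. The next two theorems cover both readings.

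**Theorem 3.4 (main theorem).** *Let the utilities $f_i$ be arbitrary, and let $\mathbf s$ be an outcome of a progressive program $W$ with marginal bonus $B$. Define*

$$\ell_i(s)=W(s_i)+B(s_i)(s-s_i),\qquad V=\max\{0,\ell_1,\dots,\ell_n\}.$$

*Then $V$ is an MTLP, $\mathbf s$ is an outcome of $V$, and every outcome of $V$ is an outcome of $W$ with the same payments. Hence MTLPs achieve exactly the same revenues as programs with a non-decreasing marginal bonus.*

Since $V$ creates no new best responses, the replacement also preserves revenue if the owners break ties against the platform or by any fixed ranking. Non-participation, equal rates, jumps of $B$ and the choices $s_i\in\{0,1\}$ need no separate treatment.

Theorem 3.4 is the statement proved in [1]. The next result adds that the optimum exists and can be put in strict form.

**Theorem 3.5.** *Assume (A), and let ties be resolved in the platform's favor. Then some strict MTLP maximizes revenue among all progressive programs.*

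If the platform also chooses the base price, it may take $p=0$. Indeed, base price $p$ with program $W$ gives the same utilities and revenue as base price $0$ with the progressive program $ps+W(s)$.

## 4 Case Study

A small example shows the scope of these theorems. Take $n=2$, $p=0$, $q=1$, $f_1(x)=4x-2x^2$ and $f_2(x)=2x-x^2$. Sharing $s$ then costs the two owners $2s^2$ and $s^2$ in lost self-usage.

**What is the best progressive program?** The strict MTLP

$$V(s)=\max\Big\{0,\ \frac s2-\frac1{32},\ s-\frac7{32}\Big\}$$

has the outcome $(1/8,1/2)$ and earns $5/16$.

To see that this is optimal, consider an outcome of any progressive $W$. Let $u=W(s_2)-s_2^2\ge0$ be the net gain of owner 2. Since $W(s_1)\ge 2s_1^2$, revenue is at most $(s_1-2s_1^2)+(1/4-u)$. This is at most $1/4$ unless $0<s_1<1/2$.

In that range, $s_1$ is an interior maximizer of $\ell_1(s)-2s^2$, because $\ell_1\le W$ with equality at $s_1$. Thus $B(s_1)=4s_1$. Owner 2 could share $2s_1$, so

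$$u\ge \ell_1(2s_1)-4s_1^2=W(s_1)\ge 2s_1^2.$$

Revenue is therefore at most $s_1-4s_1^2+1/4\le 5/16$.

**Can the restriction to progressive programs be dropped?** It cannot. The program $W(s)=\min\{2s^2,\ s^2+1/36\}$ has the outcome $(1/6,1/2)$ and earns $1/3>5/16$. Its marginal bonus falls at $s=1/6$.

## 5 Conclusion

Multi-threshold programs are optimal among progressive programs because a convex schedule can be lowered to $n$ of its tangents without disturbing $n$ given choices. The order and shape of the owners' utilities play no part in this reduction. Regularity is needed only to attain the optimum and to put it in strict form. With heterogeneous owners, a platform that is free to let its marginal bonus fall can sometimes earn more.

## Appendix: Proofs

### A.1 Proof of Theorem 3.2

Under any program $W\ge0$, an owner can secure utility $\Phi(p)$. A best response $s$ therefore satisfies $f(1-s)+ps+W(s)\ge\Phi(p)$, which gives

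$$(q-p)s-W(s)\le f(1-s)+qs-\Phi(p)\le\Phi(q)-\Phi(p)=B^*t^*.$$

Under the stated LLP, the utility of sharing $s$ is

$$\max\big\{f(1-s)+ps,\ \ f(1-s)+qs-\Phi(q)+\Phi(p)\big\}.$$

Both terms are at most $\Phi(p)$, and the second equals $\Phi(p)$ at a point $s^*$ attaining $\Phi(q)$. So $s^*$ is a best response, its bonus is $B^*(s^*-t^*)$, and the platform keeps $B^*t^*$. Finally, $\Phi$ is non-decreasing, so $\Phi(q)-\Phi(p)$ is largest at $p=0$. ∎

### A.2 Proof of Theorem 3.4

Since $B$ is non-decreasing,

$$W(s)-\ell_i(s)=\int_{s_i}^{s}\big(B(u)-B(s_i)\big)\,du\ge0\qquad\text{for all }s\in[0,1].$$

Hence $0\le V\le W$ and $V(s_i)=W(s_i)$. For every owner $i$ and every $s$,

$$g_i(s)+V(s)\ \le\ g_i(s)+W(s)\ \le\ g_i(s_i)+W(s_i)\ =\ g_i(s_i)+V(s_i).$$

So $s_i$ is a best response to $V$, with the same payment. Any other best response to $V$ makes both inequalities tight, so it too is a best response to $W$ with the same payment.

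Finally, $V(0)=0$, and $V$ is the maximum of zero and $n$ lines of non-negative slope. It is therefore convex and piecewise linear, with at most $n$ pieces of positive slope. The left endpoints and slopes of these pieces are the thresholds and rates of an MTLP. ∎

### A.3 Proof of Theorem 3.5

We bound the rates, obtain an optimum by compactness, and then make it strict.

**Step (i): Rates may be bounded by $K=nq+\max_i f_i'(0)$.** The zero program has non-negative revenue. It therefore suffices to consider progressive $W$ and outcomes $\mathbf s$ with $R(W,\mathbf s)\ge0$, and then $W(s_1)\le nq$. By (A), $g_i'\ge-f_i'(0)$. Since owner 1 could share everything,

$$W(1)\le W(s_1)+g_1(s_1)-g_1(1)\le K.$$

Let $L(s)=W(1)-K(1-s)$ and $\widetilde W=\max\{W,L\}$. Each $g_i+L$ is non-decreasing, so

$$g_i(s)+L(s)\le g_i(1)+W(1)\le g_i(s_i)+W(s_i).$$

Thus $\mathbf s$ is an outcome of $\widetilde W$ with unchanged payments. The function $\widetilde W$ is convex and non-decreasing, and $\widetilde W(0)=0$ because $L(0)\le0$. Its slopes are at most $K$, because it lies above $L$ and meets $L$ at $s=1$.

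**Step (ii): An optimal MTLP exists.** The convex, non-decreasing, $K$-Lipschitz functions on $[0,1]$ that vanish at $0$ are progressive programs. By the Arzelà–Ascoli theorem they form a compact set in the uniform norm. Being a best response is a closed condition, so the pairs consisting of such a program and one of its outcomes form a non-empty compact set.

The revenue $R$ is continuous on this set and attains a maximum. By Step (i), this is the maximum over all progressive programs. By Theorem 3.4, it is attained by an MTLP $V$ with some outcome $\mathbf s$. Write $m_i=\max(g_i+V)$.

**Step (iii): The first threshold of $V$, if there is one, is positive.** Suppose that $t_1=0$, so that $V>0$ on $(0,1]$. We claim that $m_i>\max g_i$ for every $i$. This is clear if $g_i$ has a positive maximizer. Otherwise $\max g_i=g_i(0)$, and the claim holds because $g_i+V$ has derivative $p+B_1>0$ at $0$.

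Let $\varepsilon=\min_i(m_i-\max g_i)>0$. Then $V(s_i)=m_i-g_i(s_i)\ge\varepsilon$, and

$$g_i+(V-\varepsilon)^+=\max\{g_i+V-\varepsilon,\ g_i\}\le m_i-\varepsilon,$$

with equality at $s_i$. So the progressive program $(V-\varepsilon)^+$ has the outcome $\mathbf s$ and earns $n\varepsilon$ more than $V$. This contradicts optimality.

**Step (iv): Missing thresholds can be added at no cost.** Suppose that $V$ has $k<n$ thresholds. Put $\tau=t_1$ if $k\ge1$, and $\tau=1$ if $k=0$. The point $\tau$ is nobody's best response. In the first case it is an interior point at which the derivative of $g_i+V$ jumps upward. In the second case, $g_i'(1)=p-f_i'(0)<0$.

By continuity, there is $\eta>0$ such that $g_i+V\le m_i-\eta$ near $\tau$ for every $i$. For small $\delta>0$, modify $V$ as follows.

- If $k\ge1$, replace $V$ on $[t_1-\delta,t_1+\delta]$ by its chord. This inserts a tier of rate $B_1/2$.
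- If $k=0$, replace $V$ by $(s-1+\delta)^+$.

When $\delta$ is small enough, $V$ changes only near $\tau$, and by less than $\eta$. All best responses and their payments are therefore unchanged. The new program is an optimal MTLP with $k+1$ thresholds, the first of which is positive. Repeating this step yields a strict optimal MTLP. ∎
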